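\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\F{\mathbb{F}}
\def\P{\mathcal{P}}
\def\one{\mathbf{1}}
\newcommand{\ang}[1]{\langle #1 \rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{Pseudorandom Outliers Defeat Convex Matrix Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider recovering an $n\times n$ matrix of rank $r$, corrupted by outliers, through $\ell_1$ and trace norm minimization. The deterministic analysis of Hsu, Kakade and Zhang allows outliers in about a $1/r$ fraction of each row and column, whereas a random support may occupy a constant fraction. They asked whether some other property of the support can narrow or close this gap. We show that neither expansion nor bounded independence can close it. For every $\epsilon>0$ there are supports of density $n^{-a(\epsilon)}$, with asymptotically Ramanujan expansion, on which a single outlier matrix prevents the recovery of every matrix of rank at least $n^\epsilon$, however the program is tuned. At any constant density, such supports can be drawn with exactly $n^{\Omega(1)}$-wise independent entries. Expansion does narrow the gap. For random singular vectors and $\log n\le r=O(n^{1/3})$, it permits density $r^{-1/4}$ up to logarithmic factors, and an explicit support attains the underlying spectral bound.
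\end{abstract}

\section{Introduction}

This paper concerns the separation of an observed matrix $Y=S+L$ into a sparse matrix $S$ of outliers and a matrix $L$ of rank $r$. The standard method minimizes a weighted sum of the entry-wise $1$-norm of the first component and the trace norm of the second. Outlier values are usually beyond the user's control, so one would like guarantees that depend only on their locations.

\citet{HKZ} give such a guarantee in terms of the largest number of outliers in a row or column. For $n\times n$ matrices it allows about $n/r$ of them. This is a factor of about $r$ fewer than \citet{CLMW} allow at random locations, and the loss persists when the singular vectors of $L$ are random. In discussing that model, \citet[Section 2.4.1]{HKZ} pose the problem of finding other characterizations of the support of $S$ that narrow or close the gap.

The natural candidates are the usual substitutes for randomness. One may ask that the support, viewed as a bipartite graph, be an expander, which is enough for matrix completion. More generally, one may use any property that follows from bounded independence of the entries.

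We construct supports that meet these requirements and on which the convex program fails at rank $n^{o(1)}$. Independent supports of the same density allow recovery up to rank of order $n^{1/3}$ at least, with arbitrary outlier values. The reason for the difference is that expansion controls how the \emph{squares} of the entries of a low-rank matrix are distributed, while the program responds to their \emph{absolute values}. We exhibit a low-rank matrix with most of its $1$-norm on a sparse pseudorandom set.

\subsection{Related work}

\citet{CSPW} measure a support by the largest spectral norm of a sign pattern on it. \citet{HKZ} and, independently, \citet{CJSC} obtain the scaling $n/r$ per row and column, and \citet{NNSAJ} match it with a non-convex method. The condition of \citeauthor{CJSC} also involves the parameter of \citeauthor{CSPW}, but still requires $O(n/r)$ outliers per row. \citet{CLMW} treat random supports with signs fixed in advance. For independent supports, \citet{GLM} use empirical processes to bound, uniformly over the tangent space at $L$, the share of the $1$-norm that falls on the support.

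When the affected entries are known and merely missing, expansion is an adequate replacement for randomness. \citet{HSS} prove error bounds for expander sampling. \citet{BJ} prove exact completion of strongly incoherent matrices from a Ramanujan graph whose degree is of order $r^2$. Likewise, $O(\log n)$-wise independent sampling suffices for spectral sparsification \citep{DMVZ}. We know of no earlier lower bound for matrix decomposition on such supports.

Several of our tools come from complexity theory. Lemma~\ref{lem:nodes} is a dual polynomial in the manner of \citet{Sp} and \citet{BT}. We pass from Boolean functions to matrices by a form of the pattern matrix of \citet{Sh}. That a resilient predicate on an expanding hypergraph yields bounded independence is known from work on the function of \citet{Go}; see \citet{AL}. The squaring step in Proposition~\ref{prop:upper} follows \citet{HSS}. The main new ingredient is Proposition~\ref{prop:phi}, which combines dual polynomials at many scales.

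\subsection{Outline}

Section~\ref{sec:results} states the results, and Section~\ref{sec:prelim} collects standard tools. Section~\ref{sec:phi} constructs the Boolean function behind the lower bounds. These bounds are proved in Section~\ref{sec:lower}, and the recovery guarantees in Section~\ref{sec:upper}.

\section{Main results}\label{sec:results}

We write $\|\cdot\|_1$, $\|\cdot\|_F$, $\|\cdot\|_\infty$ for the entry-wise norms, $\|\cdot\|_*$ for the trace norm, and $\|\cdot\|$ for the spectral or Euclidean norm. A support $\Omega\subseteq[n]^2$ has indicator matrix $A$, and $d$ is its largest number of entries in a row or column. The map $\P_\Omega$ sets entries outside $\Omega$ to zero, and $\one$ is the all-ones matrix. The letters $c,C$ denote positive absolute constants that may change between occurrences.

\subsection{Optimization formulation}

For $\lambda>0$, we study
\begin{equation}\label{eq:opt}
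\min\ \lambda\|X_S\|_1+\|X_L\|_*\quad\text{s.t.}\quad X_S+X_L=Y,
\end{equation}
which is the constrained formulation of \citet{HKZ} for exact data $Y=S+L$. In their \emph{random model}, $L$ has arbitrary positive singular values, and its singular vector matrices $U,V\in\R^{n\times r}$ are independent and uniformly distributed.
\begin{itemize}
\item $\Omega$ \emph{admits rank $r$} if there is a $\lambda$ such that, for each $S$ supported in $\Omega$, the pair $(S,L)$ is the unique solution with probability at least $1-1/n$ in the random model.
\item $\Omega$ \emph{defeats rank $r$} if there is one $S$ with support $\Omega$ such that $(S,L)$ is not a solution for any $L$ of rank at least $r$ and any $\lambda>0$.
\end{itemize}
In the second case no assumption on the singular vectors of $L$ can help.

\subsection{Lower bounds}

\begin{theorem}\label{thm:indep}
There is an absolute constant $C_0$ with the following property. Let $\epsilon,p\in(0,1/2]$, let $K\ge2$ be an integer, and suppose
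\[
\log n\ \ge\ e^{C_0/\epsilon}\,\log(1/p)\,\log K .
\]
Then there is a random support $\Omega$, with independent rows and $K$-wise independent Bernoulli$(p)$ entries, that defeats rank $n^\epsilon$ with probability at least $1-e^{-\sqrt n/25}$.
\end{theorem}

For fixed $\epsilon$ and $p$, one may take $K$ to be a power of $n$. Every polynomial of degree at most $K$ in the entries of $A$ then has the same expectation as under full independence. This covers counts of small subgraphs and the trace moments used to bound eigenvalues. The next result is the consequence for deterministic conditions.

\begin{theorem}\label{thm:exp}
For each $\epsilon\in(0,1/2]$ there is an $a>0$ such that, for any $p=p(n)\in[n^{-a},1/2]$ and all large $n$, some support defeats rank $n^\epsilon$, has $(1+o(1))pn$ entries in every row and column, and satisfies
\[
\|A-p\one\|\le(2+o(1))\sqrt{pn}.
\]
If $p\in(0,1/2]$ is fixed, then $n^\epsilon$ may be replaced by $n^{C/\log\log n}$.
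\end{theorem}

\subsection{Recovery guarantees}

Both failure and success are governed by the quantity
\[
\kappa_\theta(\Omega):=\max_{\|H\|_*\le1}\ \|\P_\Omega H\|_1-\theta\|\P_{\Omega^c}H\|_1,\qquad 0\le\theta\le1 .
\]
It is non-decreasing in $\Omega$ and non-increasing in $\theta$. The value $\kappa_0$ is the parameter of \citet{CSPW}. The subtracted term is familiar from null space conditions in compressed sensing.

\begin{lemma}\label{lem:defeat}
If $\kappa_1(\Omega)>n/\sqrt r$, then $\Omega$ defeats rank $r$.
\end{lemma}
\begin{proof}
At any solution of \eqref{eq:opt}, the trace norm has a subgradient $Q$ at $X_L$ with $\|Q\|_\infty\le\lambda$. Hence $\rank(X_L)\le\|Q\|_F^2\le\lambda^2n^2$, which settles the case $\lambda<\sqrt r/n$.

Let $H$ attain $\kappa_1$. Obtain $S$ from $\P_\Omega H$ by replacing its zeros in $\Omega$ with ones. Moving from $(S,L)$ to $(S-H,L+H)$ lowers the objective by at least $\lambda\kappa_1-1$, and this is positive when $\lambda\ge\sqrt r/n$.
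\end{proof}

The failure is substantial. If $S$ is scaled by $t>0$, the decrease is at least $t(\lambda\kappa_1-1)$, and the objective is $(1+\lambda n)$-Lipschitz in $X_L$ for the trace norm. So every solution either has rank below $r$, or has an error that grows linearly in $t$, uniformly in $\lambda$.

Lemma~\ref{lem:defeat} has a converse, up to the value of $\theta$ and a logarithm.

\begin{theorem}\label{thm:admit}
There is an absolute constant $c_\star>0$ such that $\Omega$ admits rank $r$ whenever
\[
\log n\le r\le c_\star n^{1/3},\qquad d\le c_\star n,\qquad \kappa_{1/2}(\Omega)\le\frac{c_\star n}{\sqrt{r\log n}} .
\]
\end{theorem}

\begin{proposition}\label{prop:upper}
Every support satisfies $\kappa_{1/2}\le d$. If $\|A-p\one\|\le\sigma$ with $p\ge0$, then also
\begin{equation}\label{eq:spec}
\kappa_{1/2}\le\tfrac98\,pd+\tfrac32\sqrt{d\sigma}.
\end{equation}
If the entries of $A$ are independent Bernoulli$(p)$ with $p\le1/3$, then $\E\kappa_{1/2}\le C\sqrt n$.
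\end{proposition}

By Markov's inequality, an independent support of small constant density therefore admits every rank in the range of Theorem~\ref{thm:admit}, with probability $1-o(1)$. Here the outlier values may depend on the support, just as they do in our lower bounds. In the same range, an expander with the degrees and spectrum of Theorem~\ref{thm:exp} admits rank $r$ as soon as $p\le c(r\log n)^{-1/4}$.

\subsection{Examples}

A support containing a $d\times d$ block has $\kappa_1\ge d$: take $H$ equal to $1/d$ on the block and zero elsewhere. So the first bound of Proposition~\ref{prop:upper} is exact. The singular conics over a finite field attain the second up to a constant.

\begin{proposition}\label{prop:conic}
Let $q\ge2$ be a power of $2$, and let $q^6$ divide $n$. There is an explicit $d$-regular support with
\[
d\le n/q,\qquad \|A-(d/n)\one\|\le n/q^3,\qquad \kappa_1>n/(2q^2).
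\]
In particular, it defeats rank $4q^4$.
\end{proposition}

The table summarizes the resulting densities $p$ for $r=n^\epsilon$, with $0<\epsilon<1/3$ and $d=O(pn)$. Constants and logarithms are omitted, and the example in the second row exists for the sizes in Proposition~\ref{prop:conic}.
\begin{center}
\begin{tabular}{lcc}
Assumption on the support & Recovery up to & An example fails at\\ \hline
none & $r^{-1/2}$ & $r^{-1/2}$\\
$\|A-p\one\|\le3nr^{-3/4}$ & $r^{-1/4}$ & $r^{-1/4}$\\
$\|A-p\one\|\le(2+o(1))\sqrt{pn}$ & $r^{-1/4}$ & $r^{-a/\epsilon}$\\
independent entries & constant & ---
\end{tabular}
\end{center}
Thus a polynomial loss in $r$ remains even for the best expanders. Our exponent is $a=e^{-O(1/\epsilon)}$, and we do not determine the true exponent in the third row. The lower bounds concern the program~\eqref{eq:opt}. They do not apply to other algorithms, or to conditions that inspect the outlier signs.

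\section{Technical preliminaries}\label{sec:prelim}

\subsection{Norms and projections}

The trace norm satisfies $\|H\|_*=\min\{\|B\|_F\|B'\|_F:H=BB'^\top\}$. If $X$ is supported in $\Omega$, Schur's test gives $\|X\|\le d\|X\|_\infty$. We write $X_i$ for the $i$th row of $X$, viewed as a column vector, and $\circ$ for the entry-wise product.

The tangent space $T$ at $L$ has orthogonal projector
\[
\P_TX=UU^\top X+XVV^\top-UU^\top XVV^\top .
\]
Note that $(\P_TX)V=XV$ and $U^\top\P_TX=U^\top X$. The subgradients of the trace norm at $L$ are the matrices $Q$ with $\P_TQ=UV^\top$ and $\|\P_{T^\perp}Q\|\le1$ \citep{Wa}.

\subsection{Random matrices}

We use three published bounds.
\begin{enumerate}
\item[(F1)] Let $\xi_i$ be independent random vectors in dimension at most $n^2$, with $\|\xi_i\|^2\le R$ and $\|\sum_i\E\xi_i\xi_i^\top\|\le\mu$. Then $\|\sum_i\xi_i\xi_i^\top\|\le C(\mu+R\log n)$ with probability at least $1-n^{-4}$ \citep{Tr}.
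\item[(F2)] If $G\in\R^{n\times r}$ has independent $N(0,1/n)$ entries and $\log n\le r\le n$, then its singular values are within $C\sqrt{r/n}$ of $1$ with probability at least $1-n^{-4}$ \citep{DS}.
\item[(F3)] If $A$ has independent Bernoulli$(p)$ entries and $pn/\log n\to\infty$, then $\|A-p\one\|\le(2+o(1))\sqrt{pn}$ with probability $1-o(1)$ \citep[Section 4, applied to the symmetric dilation]{LHY}.
\end{enumerate}

\begin{lemma}\label{lem:haar}
Let $V$ be as in the random model, with $r\ge\log n$. Fix unit vectors $x,w$ and a symmetric $\Lambda$ with $\|\Lambda\|\le1$. Each of the following holds with probability at least $1-n^{-4}$:
\[
|x^\top Vw|\le C\sqrt{\frac{\log n}n},\qquad
\|V^\top x\|\le C\sqrt{\frac rn},\qquad
\Big\|V^\top\Lambda V-\frac{\tr\Lambda}nI\Big\|\le C\sqrt{\frac rn}.
\]
\end{lemma}
\begin{proof}
The vector $v=Vw$ is uniform on the sphere, where $x^\top v$ and $v^\top\Lambda v$ are $2$-Lipschitz. By L\'evy's inequality, each deviates from its mean by more than $u$ with probability at most $2e^{-cnu^2}$. This gives the first claim. For the others, take a union bound over a $1/4$-net of at most $9^r$ vectors $w$.
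\end{proof}

\subsection{Functions on the cube}

We expand functions on $\{\pm1\}^m$ in the monomials $\prod_{u\in I}z_u$. Expectations are uniform unless a measure is indicated. A function has \emph{order at least $\tau$} if every monomial in its expansion has degree at least $\tau$. Such a function has conditional mean zero given any set of fewer than $\tau$ variables. Orders add when functions of disjoint sets of variables are multiplied.

\section{Hiding the absolute value of a polynomial}\label{sec:phi}

Throughout this section, $J\ge1$ is an integer, $m:=512\cdot4^J$, and
\[
g(z):=\tfrac12(z_1+\dots+z_m),\qquad h(z^1,\dots,z^k):=g(z^1)\cdots g(z^k).
\]
The polynomial $h$ has degree $k$. We build a $[0,1]$-valued function of small mean that captures most of $\E|h|$, although its non-constant part has order at least $cJk$. The factor $J$ comes from the corner of $|g|$ at zero, which makes an equal contribution at each of $J$ scales.

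\subsection{Dual polynomials at many scales}

We begin with weights that annihilate even polynomials but not the absolute value.

\begin{lemma}\label{lem:nodes}
For each integer $t\ge1$ there are weights $\omega_x$, indexed by $x\in\mathcal X_t:=\{1,2,3\}\cup\{4,8,\dots,4t\}$, such that
\begin{enumerate}
\item $\sum_x\omega_xP(x^2)=0$ for every polynomial $P$ of degree at most $t$;
\item $\sum_x\omega_xx\ge c$;
\item $|\omega_x|\le Cx^{-4}e^{-x^2/(32t)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Set
\[
\omega_x:=-x^2\prod_{y\in\mathcal X_t\setminus\{x\}}\frac{y^2}{y^2-x^2}.
\]
Up to a common factor, these are the coefficients of the divided difference at the $t+3$ points $x^2$. This proves the first claim, and in particular $\sum_x\omega_x=0$.

Partial fractions give
\[
-\sum_x\frac{\omega_x}{x^2+v^2}=\prod_{y\in\mathcal X_t}\frac{y^2}{y^2+v^2}\ge e^{-\pi^2v^2/6}.
\]
Since $x=\frac2\pi\int_0^\infty\big(1-\frac{v^2}{x^2+v^2}\big)\,dv$, we obtain $\sum_x\omega_xx\ge\frac2\pi\int_0^\infty v^2e^{-\pi^2v^2/6}\,dv$. This is the second claim.

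For $x=4i$, the nodes $1,2,3$ contribute a factor of magnitude at most $Cx^{-6}$ to $\omega_x$. The remaining nodes contribute
\[
\prod_{l\le t,\ l\ne i}\frac{l^2}{|l^2-i^2|}=\frac{2\,(t!)^2}{(t-i)!\,(t+i)!}=2\prod_{l=1}^i\Big(1-\frac i{t+l}\Big)\le2e^{-i^2/(2t)}.
\]
For $x\le3$ we have $|\omega_x|\le C\prod_{l\ge1}(1-9/(16l^2))^{-1}\le C$. The third claim follows.
\end{proof}

Let $\nu$ be the probability measure on $\{\pm1\}^m$ with density $|g|/\E|g|$, and put $t_j:=4^{J-j}$.

\begin{lemma}\label{lem:scales}
There are an absolute constant $c_1\in(0,1)$ and functions $\psi_1,\dots,\psi_J$ on $\{\pm1\}^m$ such that $\sum_j|\psi_j|\le1$ pointwise, $\psi_j$ has order at least $t_j$, and
\[
\E_\nu\psi_j\ge c_1/t_j,\qquad \E_\nu\psi_j\ge c_1\E_\nu|\psi_j| .
\]
\end{lemma}
\begin{proof}
The function $g$ takes integer values. Let $B(w):=\Pr(g=w)$. For integers $|w|\le m/4$,
\begin{equation}\label{eq:binom}
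B(w)=B(0)\prod_{l=1}^{|w|}\Big(1+\frac{|w|}{m/2-|w|+l}\Big)^{-1}\ge\frac c{\sqrt m}\,e^{-4w^2/m}.
\end{equation}
Fix $j$, and write $s=2^j$ and $t=t_j$, so that $m=512s^2t$. Consider the integers
\[
w=\pm sx+u,\qquad x\in\mathcal X_t,\quad u\in\{-s/2,\dots,s/2-1\}.
\]
They are distinct and satisfy $s/2\le|w|\le2sx\le m/4$. When $g(z)$ equals such a $w$, set
\[
\psi_j(z):=\frac{c_0\,\omega_x}{\sqrt m\,B(w)},
\]
where $c_0>0$ is a constant chosen next. Otherwise set $\psi_j(z):=0$.

Since $4w^2/m\le x^2/(32t)$, Lemma~\ref{lem:nodes} and \eqref{eq:binom} give $|\psi_j|\le Cc_0x^{-4}\le Cc_0(2s/|w|)^4$. At a given $w$, only scales $s\le2|w|$ contribute. Summing the geometric series gives $\sum_j|\psi_j|\le Cc_0$, and we choose $c_0$ to make this at most $1$.

The conditional mean of a monomial of degree at most $t$, given $g=w$, is a (Krawtchouk) polynomial $P(w)$ of degree at most $t$. The coefficient of that monomial in $\psi_j$ is therefore
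\[
\frac{c_0}{\sqrt m}\sum_u\sum_x\omega_x\big(P(u+sx)+P(u-sx)\big).
\]
The expression in parentheses is even in $x$, so the coefficient vanishes.

Finally, $|u+sx|+|u-sx|=2sx$, and so
\[
\E\big[|g|\psi_j\big]=\frac{2c_0s^2}{\sqrt m}\sum_x\omega_xx,\qquad
\E\big[|g||\psi_j|\big]=\frac{2c_0s^2}{\sqrt m}\sum_x|\omega_x|x .
\]
The first sum is at least $c$ and the second is at most $C$. Both inequalities now follow, using $\E|g|\le\sqrt m/2$ and $s^2/m=1/(512t)$.
\end{proof}

\subsection{Amplification}

The next lemma turns many slightly biased bits into a nearly certain outcome, while retaining order proportional to their number.

\begin{lemma}\label{lem:cap}
There is an absolute constant $\eta\in(0,c_1^2/8]$ such that, for every $\ell\ge1$, some function $f_\ell:\{\pm1\}^\ell\to[-e^{-\eta\ell},1]$ has order at least $\eta\ell$ and satisfies $f_\ell(b)\ge1-2e^{-\eta\ell}$ whenever $\sum_ib_i\ge c_1\ell/2$.
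\end{lemma}
\begin{proof}
Let $f$ be the indicator of the event $\sum_ib_i\ge c_1\ell/2$. Each of its coefficients has magnitude at most $\E f\le e^{-c_1^2\ell/8}$. At most $(e/\eta)^{\eta\ell}$ monomials have degree at most $\eta\ell$. For small $\eta$, the part $f_{\rm low}$ of $f$ made of these monomials thus satisfies $|f_{\rm low}|\le e^{-\eta\ell}$. Take $f_\ell:=(f-f_{\rm low})/(1+e^{-\eta\ell})$.
\end{proof}

\begin{proposition}\label{prop:phi}
Let $p\in(0,1/2]$ and $k\ge Cm\log(2J/p)$. There are a function $\phi:\{\pm1\}^{km}\to[0,1]$ and an integer $\tau\ge\max\{2,cJk\}$ such that $\phi-p$ has order at least $\tau$ and
\[
\E\big[|h|\phi\big]\ge0.9\,\E|h| .
\]
\end{proposition}
\begin{proof}
Put $\psi_0:=1-\sum_{j\ge1}|\psi_j|$. Given $z=(z^1,\dots,z^k)$, assign to each block $l$ an independent label $j_l\in\{0,\dots,J\}$, equal to $j$ with probability $|\psi_j(z^l)|$. Let $b_l:=\sign\psi_{j_l}(z^l)$. For $1\le j\le J$, define
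\[
I_j:=\{l:j_l=j\},\qquad \ell_j:=\frac k2\,\E_\nu|\psi_j|\ \ge\ \frac{c_1k}{2t_j}.
\]
Since $t_j\le m$, the assumption on $k$ ensures that $\delta:=\max_je^{-\eta\ell_j}\le p/(100J)$. Set
\[
F:=\begin{cases}\prod_{j=1}^Jf_{|I_j|}\big((b_l)_{l\in I_j}\big)&\text{if $|I_j|\ge\ell_j$ for all $j\ge1$},\\0&\text{otherwise},\end{cases}
\qquad \phi(z):=p+(1-p)\,\E[F\mid z].
\]
A product of numbers in $[-\delta,1]$ lies in $[-\delta,1]$. Hence $0\le\phi\le1$ and $\phi\ge\E[F\mid z]$.

To bound the order, sum over the possible labels and expand each $f_{|I_j|}$ in monomials. This expresses $\E[F\mid z]$ as a linear combination of products
\[
\prod_{l\in I}\psi_{j_l}(z^l)\ \prod_{l\notin I}|\psi_{j_l}(z^l)|,
\]
in which the labels are fixed and $I\subseteq I_1\cup\dots\cup I_J$ satisfies $|I\cap I_j|\ge\eta\ell_j$ for all $j\ge1$. Each such product has order at least
\[
\sum_{j=1}^J\eta\ell_jt_j\ \ge\ \eta c_1Jk/2 .
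\]
Take $\tau:=\lceil\eta c_1Jk/2\rceil$, which is at least $2$ by the assumption on $k$.

Now draw $z$ from $\nu^{\otimes k}$, the measure with density $|h|/\E|h|$. The pairs $(j_l,b_l)$ are then independent and identically distributed. Each $|I_j|$ is binomial with mean $2\ell_j$, so it falls below $\ell_j$ with probability at most $e^{-\ell_j/4}\le\delta$. Given the labels, the bits in $I_j$ are independent with mean $\E_\nu\psi_j/\E_\nu|\psi_j|\ge c_1$. If $|I_j|\ge\ell_j$, their sum falls below $c_1|I_j|/2$ with probability at most $e^{-c_1^2\ell_j/8}\le\delta$. Therefore $F\ge1-2J\delta$ with probability at least $1-2J\delta$, and
\[
\frac{\E[|h|\phi]}{\E|h|}\ge(1-2J\delta)^2-\delta\ge0.9 .\qedhere
\]
\end{proof}

\section{Analysis of the lower bounds}\label{sec:lower}

\subsection{Bounded independence}

Each row of our matrix will hold a string of random bits, and each column will select $km$ of them as inputs to $h$ and $\phi$. We first choose selections with small overlaps.

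\begin{lemma}\label{lem:design}
Let $\tau\ge2$ and $N:=\lceil8eK(km/\tau)\,n^{2/\tau}\rceil$. There are words $y_1,\dots,y_n\in[N]^{km}$ with the following property. Every non-empty $I\subseteq[n]$ with $|I|\le K$ contains an index $j$ such that fewer than $\tau$ positions $u$ satisfy $y_j(u)\in\{y_{j'}(u):j'\in I\setminus\{j\}\}$.
\end{lemma}
\begin{proof}
Choose all letters independently and uniformly, and fix $I$ of size $s\le K$. Call $(j,u)\in I\times[km]$ a \emph{repeat} if $y_j(u)=y_{j'}(u)$ for some $j'<j$ in $I$. A group of $v\ge2$ equal letters in one position contains $v-1\ge v/2$ repeats. So if $I$ violates the claim, it has at least $R:=\lceil s\tau/2\rceil$ repeats.

Reveal the letters in order of increasing $j$. Each is a repeat with conditional probability at most $K/N$. The probability of a violation is thus at most
\[
\binom{skm}{R}\Big(\frac KN\Big)^R\le\Big(\frac{2ekmK}{\tau N}\Big)^{R}\le\Big(\frac{n^{-2/\tau}}4\Big)^{s\tau/2}\le(4n)^{-s}.
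\]
Summing over all $I$ gives at most $\sum_{s\ge1}4^{-s}<1$.
\end{proof}

In view of Lemma~\ref{lem:defeat}, it is enough to prove Theorem~\ref{thm:indep} in the following form.

\begin{theorem}[Theorem~\ref{thm:indep} restated]\label{thm:again}
Under the hypotheses of Theorem~\ref{thm:indep}, there is a random support with independent rows and $K$-wise independent Bernoulli$(p)$ entries such that $\kappa_1>n^{1-\epsilon/2}$ with probability at least $1-e^{-\sqrt n/25}$.
\end{theorem}
\begin{proof}
\emph{Parameters.} Given $J$, take the least integer $k$ allowed by Proposition~\ref{prop:phi}. Take $\phi,\tau$ from that proposition and $N,y_1,\dots,y_n$ from Lemma~\ref{lem:design}. Since $\tau\ge cJk$,
\[
(m^2N)^k\le(Cm^3K)^k\,n^{C_1/J}
\]
for an absolute constant $C_1$. Choose $J:=\lceil2C_1/\epsilon\rceil$. Then $k\log(Cm^3K)\le e^{C/\epsilon}\log(1/p)\log K$, and this is at most $\frac\epsilon2\log n$ when $C_0$ is large enough. Consequently
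\begin{equation}\label{eq:size}
(m^2N)^k\le n^\epsilon\le\sqrt n .
\end{equation}

\emph{Construction.} For each row $i$, draw an independent uniform array $\zeta_i\in\{\pm1\}^{[km]\times[N]}$. Let
\[
z_{ij}:=\big(\zeta_i(u,y_j(u))\big)_{u\in[km]},\qquad H_{ij}:=h(z_{ij}).
\]
Each $z_{ij}$ is uniform on $\{\pm1\}^{km}$. Given the arrays, put the entries $(i,j)$ in $\Omega$ independently, with probabilities $\phi(z_{ij})$. The rows are independent by construction.

\emph{Independence within a row.} Let $I$ be a non-empty set of at most $K$ columns, and let $j\in I$ be the index from Lemma~\ref{lem:design}. Condition on the bits of $\zeta_i$ selected by the other columns of $I$. This fixes fewer than $\tau$ coordinates of $z_{ij}$, so $\phi(z_{ij})$ has conditional mean $p$. By induction on $|I|$,
\[
\E\prod_{j\in I}A_{ij}=\E\prod_{j\in I}\phi(z_{ij})=p^{|I|}.
\]
For indicator variables, these identities amount to $K$-wise independence.

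\emph{The trace norm.} Each of the $k$ factors of $H_{ij}$ is half the inner product of two vectors. One consists of $mN$ bits of $\zeta_i$. The other depends only on $j$, and has $m$ ones and all other entries zero. Taking tensor products writes $H_{ij}$ as the inner product of a vector depending on $i$ and a vector depending on $j$, with norms $(\sqrt{mN}/2)^k$ and $m^{k/2}$. By \eqref{eq:size},
\[
\|H\|_*\le n\,(m\sqrt N/2)^k\le\tfrac12\,n^{1+\epsilon/2}.
\]

\emph{The $1$-norm.} The variables $\xi_i:=n^{-1}\sum_j|H_{ij}|(2A_{ij}-1)$ are independent and bounded in magnitude by $m^k\le n^{1/4}$. Khintchine's inequality gives $\E|g|\ge\sqrt{m/8}\ge1$, so
\[
\E\xi_i=\E\big[|h|(2\phi-1)\big]\ge0.8\,\E|h|\ge0.8 .
\]
By Hoeffding's inequality, with probability at least $1-\exp(-0.3^2\sqrt n/2)\ge1-e^{-\sqrt n/25}$,
\[
\|\P_\Omega H\|_1-\|\P_{\Omega^c}H\|_1=n\sum_i\xi_i>n^2/2 .
\]
Dividing by $\|H\|_*$ completes the proof.
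\end{proof}

\subsection{Expanders}

To obtain the constant $2$, we hide a sparser bad support inside an independent one.

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
Let $a:=e^{-C_0/\epsilon}/4$ and $p_0:=p/\log^2n$. For large $n$, Theorem~\ref{thm:again} applies with density $p_0$ and $K=4$. If $p$ is fixed, it also applies with $\epsilon=2C_0/\log\log n$. Call the resulting support $\Omega_0$.

Independently, draw $\Omega_1$ with independent Bernoulli$(p_1)$ entries, where $p_1+(1-p_1)p_0=p$. Let $\Omega:=\Omega_0\cup\Omega_1$. Since $\kappa_1$ is monotone, $\Omega$ defeats rank $n^\epsilon$ with probability $1-o(1)$.

Write $A=A^{(1)}+A^{(2)}$, where the two terms indicate $\Omega_1$ and $\Omega_0\setminus\Omega_1$. Both $A$ and $A^{(2)}$ have independent rows and $4$-wise independent entries. Their means are $p$ and $p_2:=(1-p_1)p_0\ge n^{-1/4}/(2\log^2n)$, respectively. A row or column sum with mean $\mu\ge1$ has fourth central moment at most $4\mu^2$. It therefore deviates by more than $\mu/\log n$ with probability at most $4\mu^{-2}\log^4n=o(1/n)$. A union bound controls all these sums.

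In particular, with probability $1-o(1)$, every row of $A^{(2)}-p_2\one$ has squared norm at most $3p_2n$. Replace any longer row by zero. The rows remain independent, with second moment matrices at most $p_2I$. Now (F1) gives
\[
\|A^{(2)}-p_2\one\|^2\le Cp_2n\log n=o(pn)
\]
with probability $1-o(1)$. Apply (F3) to $A^{(1)}$ and use the triangle inequality. All the required properties hold together with positive probability.
\end{proof}

\subsection{Singular conics}

\begin{proof}[Proof of Proposition~\ref{prop:conic}]
Let $\chi:\F_q\to\{\pm1\}$ be a non-trivial additive character. Index rows and columns by the $q^6$ quadratic forms
\[
f(v)=a_1v_2v_3+a_2v_1v_3+a_3v_1v_2+b_1v_1^2+b_2v_2^2+b_3v_3^2,\qquad a,b\in\F_q^3 .
\]
Let $\Gamma$ consist of the forms with $a\ne0$ and $f(a)=a_1a_2a_3+\sum_ib_ia_i^2=0$. Put $(f,f')$ in $\Omega$ when $f+f'\in\Gamma$. This support is regular, with $d=(q^3-1)q^2$.

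The eigenvalues of the symmetric matrix $A$ are the Fourier sums of $\Gamma$. Expanding the indicator of $f(a)=0$ in characters and summing over $b$ gives
\[
\sum_{(a,b)\in\Gamma}\chi(x\cdot a+y\cdot b)=q^2\sum_{\substack{t\in\F_q,\ a\ne0\\ ta_i^2=y_i\ \forall i}}\chi(ta_1a_2a_3+x\cdot a).
\]
If $y=0$ and $x\ne0$, this equals $-q^2$. If $y\ne0$, then $t\ne0$, and $t$ determines $a$ because squaring is a bijection. Hence $\|A-(d/n)\one\|\le q^3$.

Next we evaluate the classical Gauss sum $G(f):=\sum_v\chi(f(v))$. If $a=0$, it equals $q^3$ for $b=0$ and vanishes otherwise. If $a\ne0$, the identity $f(v+w)+f(v)=f(w)+\det(a,v,w)$ gives
\[
G(f)^2=\sum_w\chi(f(w))\sum_v\chi(\det(a,v,w))=q^3\sum_{t\in\F_q}\chi(t^2f(a)).
\]
So $|G|=q^2$ on $\Gamma$, and $G=0$ outside $\Gamma\cup\{0\}$.

The matrix $H_{f,f'}:=G(f+f')=\sum_v\chi(f(v))\chi(f'(v))$ is positive semidefinite with trace $nq^3$. Therefore
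\[
\kappa_1\ge\frac{ndq^2-nq^3}{nq^3}=q^4-q-1>q^4/2 .
\]
This proves the case $n=q^6$. For $n=sq^6$, replace each entry of $A$ and $H$ by a constant $s\times s$ block. All three bounds are multiplied by $s$.
\end{proof}

\section{Analysis of the recovery guarantees}\label{sec:upper}

\subsection{Bounds on the support parameter}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Schur's test gives $\|\P_\Omega H\|_1=\ang{\sign(\P_\Omega H),H}\le d\|H\|_*$, which is the first claim. For the others, note that
\begin{equation}\label{eq:third}
\kappa_{1/2}=\tfrac32\max_{\|H\|_*\le1}\big(\|\P_\Omega H\|_1-\tfrac13\|H\|_1\big).
\end{equation}
If $\|H\|_*\le1$, we can write $H_{ij}=a_ib_j\ang{x_i,y_j}$, where $x_i,y_j$ are unit vectors and $a,b$ are non-negative vectors of norm at most $1$. The matrix
\[
H'_{ij}:=a_ib_j\ang{x_i,y_j}^2=a_ib_j\ang{x_i\otimes x_i,y_j\otimes y_j}
\]
satisfies $\|H'\|_*\le1$ and $0\le H'_{ij}\le|H_{ij}|$. By Cauchy--Schwarz,
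\[
\|\P_\Omega H\|_1^2\le(a^\top Ab)\,\ang{A,H'}\le d\,(p\|H\|_1+\sigma).
\]
Thus $\|\P_\Omega H\|_1\le\frac13\|H\|_1+\frac34pd+\sqrt{d\sigma}$, and \eqref{eq:spec} follows.

For independent entries with $p\le1/3$, \eqref{eq:third} is at most $\frac32\max_H\sum_{ij}(A_{ij}-p)|H_{ij}|$. Let $R$ be a matrix of independent uniform signs. Symmetrization bounds the expectation by $3\,\E\max_H\sum_{ij}R_{ij}A_{ij}|H_{ij}|$. The contraction principle \citep[Chapter 4]{LT} states that applying $1$-Lipschitz maps vanishing at zero to the coordinates does not increase the expected supremum of a Rademacher sum. Hence $\E\kappa_{1/2}\le3\,\E\|R\|\le C\sqrt n$.
\end{proof}

Theorem~\ref{thm:again} shows that this last estimate has no analogue under the independence assumed there.

\subsection{Dual certificate}

Assume the hypotheses of Theorem~\ref{thm:admit}, and put $\rho:=d/n$. The constant $c_\star$ is chosen last. Taking it small also forces $n$ to be large. The next two lemmas let us cancel $UV^\top$ on $\Omega$ at little cost in spectral norm.

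\begin{lemma}\label{lem:W}
There is a matrix $W$, depending only on $\Omega$, that equals $1$ on $\Omega$, has zero row and column sums, and satisfies $\|W\|_\infty\le1$ and $\|W\|\le2d$.
\end{lemma}
\begin{proof}
Let $\Pi X:=X-(I-\one/n)X(I-\one/n)$. If $X$ is supported in $\Omega$, then $\|\Pi X\|_\infty\le3\rho\|X\|_\infty\le\frac12\|X\|_\infty$. So the equation $X=A+\P_\Omega\Pi X$ has a solution supported in $\Omega$, with $\|X\|_\infty\le2$. Take $W:=X-\Pi X$. It equals $1$ on $\Omega$ and has magnitude at most $1$ elsewhere. Its row and column sums vanish, and $\|W\|\le\|X\|\le2d$.
\end{proof}

\begin{lemma}\label{lem:schur}
With probability $1-O(n^{-2})$, we have $\|W\circ UV^\top\|\le C(\rho+r/\sqrt n)$.
\end{lemma}
\begin{proof}
Realize $U,V$ as the polar factors of independent Gaussian matrices $G,G'$ as in (F2). On the events in (F2), we have $\|G'\|\le2$ and $\|UV^\top-GG'^\top\|_F\le Cr/\sqrt n$. Since $\|W\|_\infty\le1$, it remains to bound $X:=W\circ GG'^\top$.

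Replace by zero each row of $G$ or $G'$ whose squared norm exceeds $Cr/n$. With probability $1-O(n^{-2})$, nothing changes. The rows remain independent, with second moment matrices at most $I/n$.

Condition on $G'$, with $\|G'\|\le2$. The rows $X_i=\diag(W_i)G'G_i$ are independent, have squared norm at most $Cr/n$, and satisfy
\[
\sum_i\E X_iX_i^\top\preceq\Gamma:=n^{-1}(W^\top W)\circ(G'G'^\top).
\]
So (F1) gives $\|X\|^2\le C(\|\Gamma\|+r\log n/n)$.

In turn, $\Gamma$ is the Gram matrix of the independent vectors $\xi_j:=n^{-1/2}(W^\top)_j\otimes G'_j$. These satisfy $\|\xi_j\|^2\le Cr/n$ and $\sum_j\E\xi_j\xi_j^\top\preceq n^{-2}WW^\top\otimes I$. A second use of (F1) gives $\|\Gamma\|\le C(\rho^2+r\log n/n)$. The claim follows because $\log n\le r$.
\end{proof}

We finish the certificate with a least-squares correction, as in \citet{CSPW} and \citet{HKZ}.

\begin{proof}[Proof of Theorem~\ref{thm:admit}]
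Fix $S$ supported in $\Omega$. Let $M$ range over the matrices that equal $\sign(S)$ on $\Omega$ and have entries of magnitude at most $1/2$ elsewhere. By the minimax theorem,
\[
\min_M\|M\|=\max_{\|H\|_*\le1}\ \ang{\sign(S),H}-\tfrac12\|\P_{\Omega^c}H\|_1\le\kappa_{1/2}.
\]
Fix a minimizer $M$. It does not depend on $U$ or $V$. For a large absolute constant $C_2$, set
\[
\lambda:=C_2\sqrt{r\log n}/n,\qquad D:=\lambda M-W\circ UV^\top .
\]

Apply Lemma~\ref{lem:haar} and a union bound, recalling that $\diag(W_i)$ has trace zero. With probability at least $1-1/n$, the conclusion of Lemma~\ref{lem:schur} holds, $\|UV^\top\|_\infty\le\lambda/8$, and for all $i$,
\begin{equation}\label{eq:events}
\|U_i\|\le C\sqrt{\tfrac rn},\quad
\|V^\top M_i\|\le C\sqrt r,\quad
\|V^\top\diag(W_i)V\|\le C\sqrt{\tfrac rn},\quad
\|\diag(A_i)V\|\le\tfrac14 .
\end{equation}
The last bound uses $\rho+C\sqrt{r/n}\le1/16$. We include in this event the corresponding bounds for columns, with $U$ and $V$ exchanged. Since $V^\top D_i=\lambda V^\top M_i-V^\top\diag(W_i)VU_i$, every row of $DV$ has norm at most $C\lambda\sqrt r$. The same holds for $D^\top U$.

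Any $Z\in T$ can be written as
\begin{equation}\label{eq:split}
Z=(ZV)V^\top+U\big(U^\top Z(I-VV^\top)\big).
\end{equation}
The last bound in \eqref{eq:events} and its column version then give $\|\P_\Omega Z\|_F\le\frac12\|Z\|_F$. Hence no non-zero element of $T$ is supported in $\Omega$. Moreover, the equation $Z=\P_T(D+\P_\Omega Z)$ has a solution $Z\in T$, with
\[
\|Z\|_F\le2\|\P_TD\|_F\le2\big(\|DV\|_F+\|D^\top U\|_F\big)\le C\lambda\sqrt{rn}.
\]
For this solution, $ZV=DV+(\P_\Omega Z)V$. By \eqref{eq:split},
\[
\|Z_i\|\le\|V^\top Z_i\|+\|U_i\|\|Z\|_F\le C\lambda\sqrt r+\tfrac14\|Z_i\|+C\lambda r .
\]
So every row of $Z$, and likewise every column, has norm at most $C\lambda r$. Bounding the three terms of $\P_TZ=Z$ entry by entry gives
\[
\|Z\|_\infty\le C\lambda r^{3/2}/\sqrt n\le\lambda/8 .
\]

Define $Q:=UV^\top+D-\P_{\Omega^c}Z$. The equation for $Z$ gives $\P_TQ=UV^\top$. Since $W=1$ on $\Omega$, we also have $\P_\Omega Q=\lambda\sign(S)$. For small $c_\star$,
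\begin{align*}
\|\P_{\Omega^c}Q\|_\infty&\le2\|UV^\top\|_\infty+\lambda/2+\|Z\|_\infty\le7\lambda/8,\\
\|\P_{T^\perp}Q\|=\|Q-UV^\top\|&\le\lambda\kappa_{1/2}+C(\rho+r/\sqrt n)+C\lambda\sqrt{rn}\le1/2 .
\end{align*}
By the subgradient inequality, moving from $(S,L)$ to $(S-H,L+H)$ raises the objective by at least
\[
\ang{\P_TQ-\P_\Omega Q,H}+\|\P_{T^\perp}H\|_*+\lambda\|\P_{\Omega^c}H\|_1
\ \ge\ \tfrac12\|\P_{T^\perp}H\|_*+\tfrac\lambda8\|\P_{\Omega^c}H\|_1,
\]
where we used $\P_TQ-\P_\Omega Q=\P_{\Omega^c}Q-\P_{T^\perp}Q$. The right side vanishes only if $H$ lies in $T$ and is supported in $\Omega$, that is, only if $H=0$.
\end{proof}

\end{document}
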